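# Coupling from the past for all policies at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many calls to a generative model are needed before every policy of an MDP has an exact sample from its stationary distribution, when the mixing time $T$ is unknown. With $n$ states and action set $A$, running coupling from the past on one shared table takes $\Theta(n^3|A|T\log|A|)$ calls in the worst case, which is more than the published bound for that method. We give a sampler that makes $O(n^2|A|T)$ calls, and prove that this is optimal. The same sampler yields unbiased estimates of all average rewards, uniformly accurate to $\epsilon$, with the optimal $\Theta(n^2|A|T/\epsilon^2)$ calls. These rates hold when $|A|$ and $\log T$ are at most exponential in $n$, and $T$ is at least a constant multiple of $\log n$.

## 1 INTRODUCTION

In average-reward reinforcement learning, the value of a policy is an expectation under its stationary distribution. Simulating the policy for a fixed time gives a biased sample, and the bias depends on a mixing time that is rarely known. Coupling From the Past (CFTP) removes the bias without this knowledge (Propp and Wilson, 1996, 1998). A learner, however, usually has many policies to compare, and would like to use the same simulated transitions for all of them.

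Reusing samples across policies goes back to Kearns et al. (1999) and Ng and Jordan (2000). For finite horizons, Yin et al. (2021) and Yin and Wang (2021) showed that approximate evaluation of all policies has a cost quadratic in the number of states. The same is true of reward-free exploration (Jin et al., 2020). Finding one near-optimal policy is cheaper: $\tilde O(n|A|T/\epsilon^2)$ calls suffice, without knowing $T$ (Zurek and Chen, 2025). None of these methods produces exact stationary samples.

The closest work is that of Zahavy et al. (2020, Appendix A). They keep a table with one column for each state-action pair, and every policy runs CFTP on its own columns. Rows are added as needed. One policy needs $O(nT)$ rows in expectation, and their Theorem 10 charges the same number for the whole table. But the table must serve the unluckiest of $|A|^n$ policies. This raises a question that does not seem to have been studied: **how many samples does it take until every policy has an exact answer?**

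In this work we answer it. Section 1.2 shows that the shared table needs $\Theta(n^2T\log|A|)$ rows, so the bound just quoted fails by a factor of $n\log|A|$. We then show that the policies can be made to be unlucky together. Each policy reshuffles the table, and one public coin decides for all of them whether the shuffle must coalesce. Section 2 analyzes coalescence in a shuffled table. Section 3 concludes that $O(nT)$ rows, the worst-case cost of CFTP for a single policy, serve every policy, and proves that no algorithm does better. Section 4 gives unbiased evaluation of all policies with $O(n^2|A|T/\epsilon^2)$ calls. This improves on the $O(n^3|A|T\log|A|/\epsilon^2)$ stated by Zahavy et al., and is optimal even among biased estimators that know $T$.

### 1.1 PRELIMINARIES

The MDP has $n=|S|\ge2$ states, $|A|\ge2$ actions, transition matrices $P^a$, and rewards in $[0,1]$ with means $r(s,a)$. A **policy** $\pi$ is stationary and may be randomized. We assume that the MDP is **ergodic**, so each induced matrix $P^\pi$ is irreducible and aperiodic. Its stationary distribution is $\mu^\pi$ and its average reward is $\rho(\pi)$. One **call** to the generative model returns a reward and a next state for a chosen pair $(s,a)$. A **row** consists of one call for each of the $n|A|$ pairs.

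The **mixing time** of $\pi$ is the first $t$ at which every row of $(P^\pi)^t$ is within $1/8$ of $\mu^\pi$ in total variation (TV). Throughout, the integer $T$ bounds the mixing times in a class $\Pi$ of policies. By default $\Pi$ is the class of deterministic policies, but Theorems 8 and 11 allow any class. For a stochastic matrix $K$, let
$$d_K(t)=\max_{x,y}\mathrm{TV}\big(K^t(x,\cdot),K^t(y,\cdot)\big).$$
This function is nonincreasing and submultiplicative, and $K^t$ contracts TV by the factor $d_K(t)$. For $\pi\in\Pi$ we have $d_{P^\pi}(T)\le1/4$.

The **Hellinger distance** is $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Its square is jointly convex, $\mathrm{TV}\le h$, and $h^2\le \mathrm{KL}\le\chi^2$. By the triangle inequality in $\ell_2$, every $Z$ with values in $[0,1]$ satisfies
$$\big|\sqrt{\mathbb E_pZ}-\sqrt{\mathbb E_{p'}Z}\big|\le h(p,p').\tag{1}$$
If $\hat p$ is the empirical law of $N$ independent draws from a law $p$ on $n$ points, then (Agrawal, 2020, Theorem I.3)
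$$\mathbb E\exp\big(\tfrac N2\mathrm{KL}(\hat p\|p)\big)\le2^{n-1}.\tag{2}$$
We often use $n2^{n-1}\le e^n$. Logarithms are natural.

A **random map** for $\pi$ is a function $g:S\to S$ with independent values $g(s)\sim P^\pi(s,\cdot)$. The **CFTP theorem** states that for independent random maps $g_1,g_2,\dots$, the composition $g_1\circ\cdots\circ g_i$ is eventually constant almost surely, and its value has law $\mu^\pi$ (Propp and Wilson, 1996). In the **shared table**, $g_i(s)$ is the entry in row $i$ and column $(s,\pi(s))$.

### 1.2 EXAMPLE

Take the lazy chain of Zahavy et al. (2020, Theorem 5) and give it $|A|$ identical actions. With probability $p=\min\{1,3/T\}$ the next state is drawn uniformly, and otherwise the state is unchanged. All policies induce the same chain, whose mixing time is at most $T$.

Two trajectories avoid each other for $\ell$ rows with probability $e^{-\Theta(\ell/nT)}$. Different policies read largely different columns, so one expects some policy to survive until this probability drops to $|A|^{-n}$. Appendix A proves this by a second moment argument.

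**Theorem 1.** *In every ergodic MDP, the shared table coalesces for all deterministic policies after $O(n^2T\log|A|)$ rows in expectation. In the example above with $n\ge400$, with probability at least $1/5$ some deterministic policy has not coalesced after $\lfloor n^2T\log|A|/960\rfloor$ rows.*

## 2 COALESCENCE IN A SHUFFLED TABLE

Once the table is drawn, some policies fail on it. We show that the cause is the order of the entries: given the contents of the columns, every policy succeeds on most orderings. The difficulty is that a shuffled table supplies transitions without replacement, and CFTP will read a constant fraction of its rows.

### 2.1 COALESCENCE WITHIN ONE BLOCK

We first record a standard perturbation bound (cf. Kazakos, 1978).

**Lemma 2.** *Suppose that $h(K(s,\cdot),K'(s,\cdot))\le\eta$ for all $s$. Then $\mathrm{TV}(K^t(x,\cdot),K'^t(x,\cdot))\le\eta\sqrt t$ for all $x$, and $d_{K'}(t)\le d_K(t)+2\eta\sqrt t$. If $d_K(t)<1$, stationary distributions $\mu,\mu'$ of $K,K'$ satisfy $\mathrm{TV}(\mu,\mu')\le\eta\sqrt t/(1-d_K(t))$.*

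*Proof.* For each $s$ we have $\sum_y\sqrt{K(s,y)K'(s,y)}\ge1-\eta^2/2$. The corresponding sum over paths of length $t$ is at least $(1-\eta^2/2)^t\ge1-t\eta^2/2$, where we may assume $\eta\le1$. So the path laws have $h^2\le t\eta^2$, which gives the first two claims. The third follows from $\mu'-\mu=\mu'(K'^t-K^t)+(\mu'-\mu)K^t$. ∎

Now place $m$ **walkers** on distinct states. At each step, every occupied state draws a successor and its walker moves there. Walkers that land on the same state merge. The **loss** is the decrease in the number of walkers.

The next lemma adapts the balls-and-bins argument of Zahavy et al. (2020, Appendix B) to walkers that merge as soon as they meet.

**Lemma 3.** *Suppose that successors are drawn independently from a matrix $R$ with $d_R(t)\le1/4$. If $m\ge2$, the expected loss in $t$ steps is at least $m^2/(72n)$.*

*Proof.* Run independent $R$-chains $Y_1,\dots,Y_m$ from the given states. Whenever living chains share a state, kill all but the one of lowest index. The positions of the living chains have the law of the walkers.

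Let $g=\lceil m/2\rceil$. Let $\Delta$ be the number of deaths among the first $g$ chains, and let $W$ be the set of final positions of the survivors among them. Both depend only on $Y_1,\dots,Y_g$. If $\mathbb E\Delta\ge g/4$ we are done, since $m\le n$.

Otherwise fix $i>g$, and let $S_i=\{y:\Pr[Y_i(t)=y]\ge1/(4n)\}$. Then $\Pr[Y_i(t)\in S_i]\ge3/4$, so $\Pr[Y_j(t)\in S_i]\ge1/2$ for every $j$. Hence
$$\mathbb E|W\cap S_i|\ge g/2-\mathbb E\Delta\ge g/4.$$
By independence, $\Pr[Y_i(t)\in W]\ge g/(16n)$, and on this event chain $i$ is dead. Summing over $i$ gives an expected loss of at least $\lfloor m/2\rfloor\lceil m/2\rceil/(16n)\ge m^2/(72n)$. ∎

Next, give each state $s$ an **urn** of $M$ successors with empirical law $R(s,\cdot)$. Stam (1978) bounded the divergence between sampling with and without replacement from one urn. We need a version in which the urns are chosen adaptively.

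**Lemma 4.** *Let $M\ge2t$. The laws of the $t$-step trajectories of $m$ walkers, with and without replacement, are at Hellinger distance at most $2t\sqrt{mn}/M$.*

*Proof.* Draw without replacement. Let $u_{i,s}$ be the empirical law of urn $s$ after $i$ steps, and put $\Psi_i=\sum_s\chi^2(u_{i,s}\|R(s,\cdot))$, so that $\Psi_0=0$.

Suppose that urn $s$ has size $M'$ and law $u$ when $Y$ is drawn from it. Its new law is $u+(u-\delta_Y)/(M'-1)$, which has conditional mean $u$. Since $M'-1\ge M/2$ and $u\le2R(s,\cdot)$, its term in $\Psi$ grows in expectation by
$$\frac1{(M'-1)^2}\sum_{y:R(s,y)>0}\frac{u(y)(1-u(y))}{R(s,y)}\le\frac{8n}{M^2}.$$
At most $m$ urns are used in a step, so $\mathbb E\Psi_i\le8mni/M^2$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence of this process from the one with replacement is at most $\sum_{i<t}\mathbb E\Psi_i\le4mnt^2/M^2$. ∎

When $m$ is small, a walker is lost with probability of order only $m/n$, so a comparison in total variation would be too crude. Inequality (1) compares square roots, and this suffices.

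**Lemma 5.** *If $d_R(t)\le1/4$, $M\ge34nt$ and $m\ge2$, the expected loss in $t$ steps without replacement is at least $m^2/(288n)$.*

*Proof.* Let $Z$ be the loss divided by $m$. By (1) and Lemmas 3 and 4,
$$\sqrt{\mathbb EZ}\ge\Big(\frac1{\sqrt{72}}-\frac1{17}\Big)\sqrt{\frac mn}\ge\sqrt{\frac m{288n}}.\qquad∎$$

### 2.2 COALESCENCE OF A WHOLE BATCH

Fix a **batch** of $2N$ rows and a policy $\pi$. Let $\hat P^a(s,\cdot)$ be the empirical law of column $(s,a)$, and let $K(s,\cdot)=\sum_a\pi(a|s)\hat P^a(s,\cdot)$.

A **shuffle** permutes each column uniformly and independently, and draws independent actions $a_{i,s}\sim\pi(\cdot|s)$. Let $f_i(s)$ be entry $i$ of the permuted column $(s,a_{i,s})$. The shuffle returns
$$G=f_N\circ\cdots\circ f_1,$$
and it **coalesces** if $G$ is constant. Only half of the rows are used, so the urns never run low. In this subsection all probabilities are over the shuffle alone.

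Let $R_i(s,\cdot)$ be the empirical law of $f_{i+1}(s),\dots,f_{2N}(s)$, and let $\mathcal F_i$ be generated by $R_0,f_1,\dots,f_i$. The sequences $(f_i(s))_{i\le2N}$ are exchangeable, and they are independent across $s$. Hence, given $\mathcal F_i$, walkers that follow $f_{i+1},f_{i+2},\dots$ draw without replacement from urns of size $2N-i$ with laws $R_i$.

**Lemma 6.** *Let $\eta_*=\max_{s}\max_{0\le i\le N}h(R_i(s,\cdot),K(s,\cdot))$. Then $\Pr[\eta_*^2\ge u]\le e^{n-Nu/2}$ for all $u\ge0$, and $\mathbb E\eta_*^2\le3n/N$.*

*Proof.* Fix $s$, and consider the convex function $\varphi(v)=\exp(\frac N2\mathrm{KL}(v\|K(s,\cdot)))$.

We first compare with independent sampling, as in Hoeffding (1963). Given the actions, $R_N(s,\cdot)$ is formed from a uniform set of $k_a$ positions in each column $(s,a)$, where $\sum_ak_a=N$. Generate this set by sampling positions with replacement until $k_a$ distinct ones have appeared. Given the set, each of the first $k_a$ draws is uniform on it, by symmetry. So $R_N(s,\cdot)$ is a conditional expectation of the empirical law of $N$ independent draws from $K(s,\cdot)$. Jensen's inequality and (2) give $\mathbb E\varphi(R_N(s,\cdot))\le2^{n-1}$.

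The sequence $R_i(s,\cdot)$ is a martingale, so $\varphi(R_i(s,\cdot))$ is a submartingale. Doob's inequality and a union bound over $s$ give the tail bound. Integrating it gives $\mathbb E\eta_*^2\le2(n+1)/N\le3n/N$. ∎

**Theorem 7.** *Suppose that $d_K(t)\le1/8$ and $\lambda:=N/(nt)\ge1000$. Let $\mu_K$ be the stationary distribution of $K$. Then, for every state $x$,*
$$\Pr[G\text{ is not constant}]\le5e^{-\lambda/1000},\qquad \mathrm{TV}\big(\mathrm{law}(G(x)),\mu_K\big)\le3/\sqrt\lambda .$$

*Proof.* Start a walker at every state, and divide the rows into blocks of length $t$. Let $m_b$ be the number of walkers after $b$ blocks. Let $b^*$ be the first $b$ at which either $m_b=1$ or
$$\max_sh(R_{bt}(s,\cdot),K(s,\cdot))>1/(16\sqrt t).$$
For $b<b^*$, Lemma 2 gives $d_{R_{bt}}(t)\le1/4$. Lemma 5 and Jensen's inequality then give
$$\mathbb E\Big[\frac1{m_{b+1}}\,\Big|\,\mathcal F_{bt}\Big]\ge\frac1{m_b-m_b^2/(288n)}\ge\frac1{m_b}+\frac1{288n}.$$
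The potential $1/m_b$ is nondecreasing and at most $1$. Therefore, from any history, $b^*$ occurs within the next $576n$ blocks with probability at least $1/2$. There is room for $\lfloor\lambda/576\rfloor$ such attempts. Lemma 6 bounds the probability that $b^*$ is triggered by its second condition, so
$$\Pr[G\text{ is not constant}]\le2^{-\lfloor\lambda/576\rfloor}+e^{-n(\lambda/512-1)}\le5e^{-\lambda/1000}.$$

For the second claim, follow one walker from $x$, and let $\nu_i$ be its law after $i$ rows. Let $i+t\le N$ and condition on $\mathcal F_i$. By Lemmas 4 and 2, the walker's next $t$ steps have a transition law within $2t\sqrt n/N+\sqrt t\max_sh(R_i(s,\cdot),K(s,\cdot))$ of $K^t$ in TV. Averaging and using Lemma 6,
$$\mathrm{TV}(\nu_{i+t},\nu_iK^t)\le\frac2{\lambda\sqrt n}+\sqrt{\frac3\lambda}\le\frac2{\sqrt\lambda}.$$
Iterate over the last $\lfloor N/t\rfloor$ blocks, and recall that $K^t$ contracts by $1/8$. This gives $\mathrm{TV}(\nu_N,\mu_K)\le8^{-\lfloor\lambda n\rfloor}+\frac87\cdot\frac2{\sqrt\lambda}\le3/\sqrt\lambda$. ∎

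## 3 EXACT SAMPLES FOR ALL POLICIES

### 3.1 A COMMON DEADLINE

Shuffling alone does not help: if the policies shuffle independently, one of them will again be unlucky. But Theorem 7 bounds the failure probability of each policy given the data, so we are free to make the failures coincide. We do this by splitting the law of the shuffle into a coalescing part and a remainder. Such splittings are familiar for a single chain (Murdoch and Green, 1998; Wilson, 2000).

The **public data** at level $j=1,2,\dots$ consist of a batch of $2N_j$ rows and a coin $B_j$ with $\Pr[B_j=1]=7/8$. All batches and coins are independent, and each is generated when first needed. We require $N_j\ge10^4n2^j$.

Let $K_j^\pi$ be the empirical matrix of $\pi$ in batch $j$, and let $q_j^\pi$ be the probability, given the batch, that its shuffle does not coalesce. Say that $\pi$ **passes** level $j$ if $d_{K_j^\pi}(2^j)\le1/8$. In that case Theorem 7 gives $q^\pi_j<1/16$.

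> **Algorithm 1: Shuffled CFTP for a policy $\pi$**
>
> For $j=1,2,\dots$:
> 1. If $\pi$ does not pass level $j$, let $G_j$ be a shuffle of batch $j$.
> 2. If $\pi$ passes and $B_j=1$, let $G_j$ be a shuffle conditioned to coalesce.
> 3. If $\pi$ passes and $B_j=0$, let $G_j$ be a shuffle conditioned not to coalesce with probability $8q_j^\pi$, and conditioned to coalesce otherwise.
> 4. If $G_j$ is constant, return the value of $G_1\circ\cdots\circ G_j$.

**Theorem 8.** *Let $N_j=10^4\,2^j\lceil n+\log|A|\rceil$, and let $\Pi$ be any class of policies with mixing times at most $T$.*

1. *For every fixed $\pi\in\Pi$, the output of Algorithm 1 has law exactly $\mu^\pi$.*
2. *There is a stopping level $J$ beyond which no run for any $\pi\in\Pi$ ever reads. The expected number of calls up to level $J$ is $O(n|A|T(n+\log|A|))$.*
3. *One run takes expected time polynomial in $n$, $|A|$ and $T$.*

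*The algorithm knows neither $T$ nor $\Pi$.*

*Proof.* We begin with the second claim. Let $J$ be the first level at which $B_j=1$ and every $\pi\in\Pi$ passes. Every run stops by level $J$. By (2), the columns of batch $j$ satisfy
$$\Pr\Big[\max_{s,a}h^2\big(\hat P_j^a(s,\cdot),P^a(s,\cdot)\big)\ge u\Big]\le|A|e^{n-N_ju}.\tag{3}$$
By convexity, a bound on this maximum also bounds $h^2(K_j^\pi(s,\cdot),P^\pi(s,\cdot))$ for all policies at once.

Let $j\ge j_*:=\lceil\log_2(2T)\rceil$ and $u=1/(2048T)$. Then the right side of (3) is at most $e^{-16}$. Outside that event, Lemma 2 gives, for every $\pi\in\Pi$,
$$d_{K_j^\pi}(2^j)\le d_{K_j^\pi}(2T)\le\tfrac1{16}+2\sqrt{2Tu}=\tfrac18 .$$
Thus $\Pr[J\ge j_*+i]\le7^{-i}$. The batch sizes double, so the expected number of rows is $O(N_{j_*})$. Each row costs $n|A|$ calls.

For the first claim, fix $\pi$ and condition on batch $j$ but not on $B_j$. If $\pi$ passes, the non-coalescing branch has probability $\frac18\cdot8q_j^\pi=q_j^\pi$. So, whether or not $\pi$ passes, $G_j$ has the law of an unconditioned shuffle. Now average over the batch. Permuting independent, identically distributed entries does not change their law, so $G_j$ is distributed as a composition of $N_j$ independent random maps for $\pi$. Different levels are independent, and the CFTP theorem applies.

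For the third claim, the test takes $j$ matrix squarings, and $q=q_j^\pi$ never has to be computed. A trial shuffle is a coin of bias $q$. Given that $Cq\le1-\gamma$, the Bernoulli factory of Huber (2016) produces a coin of bias $Cq$ from at most $9.5C/\gamma$ such coins in expectation. We use $C=8$ and $\gamma=1/2$. Conditioned shuffles are drawn by rejection. The coalescing branch takes at most two trials in expectation. The other takes $1/q$, but is entered with probability at most $8q$. Each level therefore costs $O(1)$ shuffles in expectation. ∎

**Remark.** Read forwards, the shuffled rows are also an exact simulation of $\pi$, in which all trajectories have met by the end of level $J$. So the two-trajectory estimators of Zahavy et al. (2020) for differences of $Q$-values finish by the same deadline, given the rewards and one extra row for the first action.

### 3.2 A MATCHING LOWER BOUND

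One might hope to manage with about $T$ calls per state-action pair, as in policy optimization. We show that $nT$ are necessary on average, even for a weaker task than exact sampling.

Fix a known reward function $r:S\times A\to\{0,1\}$. An **unbiased evaluator** is an adaptive algorithm that, on every ergodic MDP, halts almost surely and returns numbers $\hat\rho(\pi)\in[0,1]$ with $\mathbb E\hat\rho(\pi)=\rho(\pi)$ for all deterministic $\pi$. No accuracy is required. Exact samples $X^\pi$ give the evaluator $\hat\rho(\pi)=r(X^\pi,\pi(X^\pi))$.

Say that a transcript of calls **splits** $\pi$ if there are nonempty sets $U_0,U_1\subseteq S$ with the following property: for each $s\in U_\sigma$, we have $r(s,\pi(s))=\sigma$, and every observed transition from $(s,\pi(s))$ ends in $U_\sigma$.

**Lemma 9.** *Almost surely, the final transcript of an unbiased evaluator splits no policy.*

*Proof.* There are countably many transcripts. Suppose that the evaluator halts with positive probability on one that splits $\pi$. The conditional mean $z$ of $\hat\rho(\pi)$ on this event does not depend on the MDP. Either $z>0$ or $z<1$, and by symmetry we assume $z>0$.

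Consider the following ergodic MDP. From $(s,\pi(s))$ with $s\in U_0$, the next state is uniform on $U_0$ with probability $1-\gamma$, and uniform on $S$ otherwise. From every other pair it is uniform on $S$. Each observed transition has probability at least $1/n$. So $\mathbb E\hat\rho(\pi)$ has a positive lower bound that is independent of $\gamma$. But $\rho(\pi)\to0$ as $\gamma\to0$, a contradiction. ∎

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following holds for $n\ge C$ and $T\ge C(1+\log n/\log|A|)$. There are a reward function and an ergodic MDP, whose deterministic policies all have mixing time at most $T$, on which every unbiased evaluator makes at least $cn^2|A|T$ calls in expectation.*

*Proof.* The idea is to make a split correspond to a 2-coloring of a graph. The whole graph is far from 2-colorable, which makes every policy mix. A small sample of its edges is a forest, which can be colored.

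*The MDP.* Let $k=\lfloor n/133\rfloor$ and $\tau=\lfloor T/2^{15}\rfloor$. Let $H$ be a multigraph with $k$ vertices and $64k$ edges, chosen below. There is one state for each vertex of $H$. In addition, each of two *sides* $\sigma\in\{0,1\}$ has the following states.

- A *router*, which is a tree with fewer than $2k$ nodes and depth at most $D=\lceil\log k/\log|A|\rceil$. The action chooses a child. Its $k$ leaves are called *hubs*.
- One state for each edge of $H$. Here the action chooses an endpoint and moves to that vertex.

At a hub, every action stays put with probability $1-1/\tau$, and otherwise moves to a uniform edge state of the same side. At a vertex, the action chooses a side and moves to its root. Spare states lead to the root of side $0$.

The reward is $\sigma$ on side $\sigma$, and it is also $\sigma$ for a vertex action that chooses side $\sigma$. To make the MDP ergodic, each transition is replaced by a uniform *jump* with a small probability $\beta>0$. Our assumption on $T$ ensures that $\tau\ge D+2$.

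*The graph.* Draw in advance the sequence of answers for every state-action pair. Match the $k|A|$ hub-action pairs of side $0$ with those of side $1$. Let $L=\lfloor k\tau/64\rfloor$. Call a match *sparse* if the edges that appear among the first $L$ answers of its two members, before jumps are applied, form a forest.

Choose all endpoints of the edges of $H$ independently and uniformly. By Markov's inequality, with probability at least $3/4$ a match shows at most $k/8$ edges. Among that many random edges, the expected number of cycles of length $i\ge1$ is at most $(k/8)^i2^ik^i/k^{2i}=4^{-i}$. These bounds sum to $1/3$, so a match is sparse with probability at least $1/2$.

Also, by Hoeffding's inequality and a union bound, the following fails with probability at most $2^ke^{-2k}$:

(∗) Every set of at least $k/2$ vertices contains both endpoints of at least $1/8$ of the edges.

We may therefore fix a graph $H$ that satisfies (∗) and for which each match is sparse with probability at least $1/3$.

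*Mixing.* Fix a deterministic policy. It sends at least half of the vertices to some side $\sigma$. Let $y$ be the hub that it selects on that side, and ignore jumps for the moment.

From any state, the chain is at a hub within $\tau$ steps. It leaves that hub within $\tau$ more steps with probability at least $1/2$. By (∗), it then reaches $y$ within another $\tau$ steps with probability at least $1/8$. It stays at $y$ until time $3\tau$ with probability at least $4^{-3}$. So, for small $\beta$, we have $(P^\pi)^{3\tau}(x,y)\ge2^{-11}$ for every $x$. The mixing time is thus at most $2^{15}\tau\le T$.

*Counting calls.* Suppose that the evaluator sees no jump, and calls each member of some sparse match at most $L$ times. Color the vertices with $0$ and $1$ so that the forest is properly colored, and define $\pi$ as follows.

- The routers lead to the two matched hubs, which use the matched actions.
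- Each vertex moves to the side given by its color.
- On side $\sigma$, each edge of the forest moves to its endpoint of color $\sigma$.

Let $U_\sigma$ consist of the selected router path and the forest's edge states on side $\sigma$, together with the vertices of color $\sigma$. These sets show that the transcript splits $\pi$, which Lemma 9 excludes.

Take $\beta$ so small that, with probability at least $5/6$, no jump occurs in the first $k|A|L$ answers of any pair. On this event the evaluator either makes more than $k|A|L$ calls, or makes more than $L$ calls in every sparse match. Its expected number of calls is therefore at least $k|A|L(\frac13-\frac16)=\Omega(n^2|A|T)$. ∎

## 4 UNBIASED POLICY EVALUATION

To obtain accurate estimates, Zahavy et al. average over order $n\log|A|/\epsilon^2$ independent tables. We can instead reshuffle one table many times.

One change is needed. The early batches are too small to be accurate, and CFTP applies them last. We therefore use them only to decide where to start.

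**Theorem 11.** *Let $\epsilon,\delta\in(0,1)$, and let $\Pi$ be any class of policies with mixing times at most $T$. Without knowing $T$, one can produce estimates $\hat\rho(\pi)\in[0,1]$ such that $\mathbb E\hat\rho(\pi)=\rho(\pi)$ for every $\pi\in\Pi$, and $\sup_{\pi\in\Pi}|\hat\rho(\pi)-\rho(\pi)|\le\epsilon$ with probability at least $1-\delta$. The expected number of calls is*
$$O\Big(\frac{n|A|T}{\epsilon^2}\big(n+\log(|A|/\delta)+\log\log(4T)\big)\Big).$$

*Proof.* Let $\Lambda_j=n+\log(4j^2|A|/\delta)$ and $N_j=10^4\,2^j\lceil\Lambda_j/\epsilon^2\rceil$. For a policy $\pi$, find the first level $l$ that it passes. Then run Algorithm 1 on levels $l+1,l+2,\dots$ only. Let $\nu^\pi$ be the law of the output given the public data. The levels after $l$ are fresh, so $\mathbb E\nu^\pi=\mu^\pi$ as in Theorem 8.

Every run stops by the first level $j$ at which $B_j=1$ and all of $\Pi$ passes both $j-1$ and $j$. As before, each disjoint pair of consecutive levels from $j_*$ onwards has this property with probability at least $6/7$, independently. The expected number of rows is thus $O(\sum_i7^{-i}N_{j_*+2i+1})=O(N_{j_*})$.

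We turn to accuracy. Apply (3) with $u=\Lambda_j/N_j$ and sum over $j$. With probability at least $1-\delta/2$, every $j$, $\pi$ and $s$ satisfy
$$2^{j/2}\,h\big(K_j^\pi(s,\cdot),P^\pi(s,\cdot)\big)\le\epsilon/100 .$$
Assume this event and fix $\pi$. Since $\pi$ passes level $l$, Lemma 2 gives $d_{P^\pi}(2^l)\le1/4$, and hence $d_{P^\pi}(2^{l+1})\le1/16$. By Lemma 2 again, $\pi$ passes level $l+1$, and the stationary distribution of $K_{l+1}^\pi$ is within $\epsilon/50$ of $\mu^\pi$.

Apply Theorem 7 at level $l+1$, where $\lambda\ge10^4/\epsilon^2$. For an unconditioned shuffle $G$, the law of $G(x)$ is within $3\epsilon/100$ of that stationary distribution. Moreover, $8q_{l+1}^\pi\le40e^{-10/\epsilon^2}\le\epsilon/100$. Whatever the coin shows, both $\nu^\pi$ and the law of $G(x)$ dominate $1-8q_{l+1}^\pi$ times the law of $G(x)$ given coalescence. Adding the three errors gives $\mathrm{TV}(\nu^\pi,\mu^\pi)\le\epsilon/10$.

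Finally, estimate each $r(s,a)$ by the mean $\hat r(s,a)$ of $O(\log(n|A|/\delta)/\epsilon^2)$ separate calls. With probability at least $1-\delta/2$, all these means are accurate to $\epsilon/2$. The estimates
$$\hat\rho(\pi)=\sum_{s,a}\nu^\pi(s)\,\pi(a|s)\,\hat r(s,a)$$
have the required properties. ∎

**Remark.** There is no need to compute $\nu^\pi$. It can be replaced by the empirical law of $O((n\log|A|+\log(1/\delta))/\epsilon^2)$ runs on the same public data. This takes polynomial time per policy, preserves unbiasedness, and makes no calls beyond the deadline. By Hoeffding's inequality, the estimates remain uniformly accurate over the deterministic policies.

The next theorem shows that, in the range stated in the abstract and for constant $\delta$, neither unbiasedness nor ignorance of $T$ raises the cost. Its proof, in Appendix B, adapts the reductions to distribution estimation of Jin et al. (2020) and Yin and Wang (2021).

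**Theorem 12.** *Let $n,|A|,T$ be as in Theorem 10, and let $\epsilon\le1/96$. Suppose that, on every ergodic MDP whose deterministic policies have mixing times at most $T$, an algorithm estimates all their average rewards simultaneously to within $\epsilon$ with probability at least $0.9$. Then it makes $\Omega(n^2|A|T/\epsilon^2)$ calls in expectation on one such MDP.*

## 5 DISCUSSION

Exact samples for all policies cost $\Theta(n^2|A|T)$ calls. The shared table loses a factor of $n\log|A|$ because different policies fail almost independently. Shuffling leaves each policy enough private randomness for a public coin to align those failures.

Exactness holds for each fixed policy, and the samples of different policies are dependent. A policy chosen after looking at earlier answers keeps the deadline and the accuracy guarantee, but its estimate need not be unbiased. Our lower bounds need $T$ to be at least of order $\log n/\log|A|$, so that a policy has time to select a hub. We do not know the optimal cost for smaller $T$, or for classes with far fewer than $2^n$ policies.

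## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- D. Kazakos. The Bhattacharyya distance and detection between Markov chains. *IEEE Trans. Inf. Theory*, 1978.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- D. Murdoch and P. Green. Exact sampling from a continuous state space. *Scand. J. Statist.*, 1998.
- A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.
- J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms*, 1996.
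- J. Propp and D. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 1998.
- A. J. Stam. Distance between sampling with and without replacement. *Statistica Neerlandica*, 1978.
- D. Wilson. How to couple from the past using a read-once source of randomness. *Random Struct. Algorithms*, 2000.
- M. Yin, Y. Bai and Y.-X. Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*, 2021.
- M. Yin and Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.
- T. Zahavy, A. Cohen, H. Kaplan and Y. Mansour. Unknown mixing times in apprenticeship and reinforcement learning. *UAI*, 2020. arXiv:1905.09704.
- M. Zurek and Y. Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.

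## A PROOF OF THEOREM 1

**Upper bound.** Use Lemma 3 with $t=T$ in the potential argument of Theorem 7. A fixed policy has not coalesced after $576nTi$ rows with probability at most $2^{-i}$. A union bound over the $|A|^n$ policies gives the claim.

**Lower bound.** In the example, two walkers at distinct states meet in one step with probability $\kappa=(2p-p^2)/n\le6/(nT)$. Let $\ell=\lfloor n\log|A|/(160\kappa)\rfloor$, which is at least the number of rows in the theorem.

Fix two distinct starting states. Let $Z$ count the policies whose walkers from these states do not meet while reading rows $\ell,\ell-1,\dots,1$. Then $\mathbb EZ=|A|^n(1-\kappa)^\ell$. Since $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$, it suffices to show that $\mathbb EZ^2\le5(\mathbb EZ)^2$.

Fix policies $\pi,\pi'$ that agree on a set $V$ of $\theta n$ states. Let $z_i$ be the probability that both of their pairs survive $i$ steps. The ratio $\mathbb EZ^2/(\mathbb EZ)^2$ is the average of $z_\ell/(1-\kappa)^{2\ell}$ over uniform $\pi,\pi'$. In this average, $\theta n$ is binomial with parameters $n$ and $1/|A|$.

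*Case $\theta>3/4$.* Here we use $z_\ell\le(1-\kappa)^\ell$, so the ratio is at most $e^{2\kappa\ell}\le|A|^{n/80}$. By the Chernoff bound, this case has probability at most $\exp(-n\,\mathrm{KL}(\frac34\|\frac1{|A|}))\le|A|^{-n/8}$. It contributes at most $1$ to the average.

*Case $0<\theta\le3/4$.* Take one walker of each policy, started anywhere. Let $u_i$ be the probability that they read the same column at time $i$, that is, that they occupy the same state of $V$.

If they read the same column, they do so again at the next step with probability $1-p+p\theta\le1-p/4$. Otherwise they move independently. In that case they can read the same column next only if both redraw to the same state of $V$, or if one stays at a state of $V$ and the other redraws onto it. Each walker is in $V$ at time $i$ with probability at most $\theta+(1-p)^i$. Therefore
$$u_{i+1}\le(1-p/4)u_i+\frac{2p}n\big(\theta+(1-p)^i\big).$$
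The sequence $w_i=u_i+(1-p)^i$ then satisfies $w_{i+1}\le(1-p/4)w_i+2p\theta/n$ and $w_0\le2$. Let $b=\lceil8\log n/p\rceil$. Using $\theta\ge1/n$,
$$u_b\le2/n^2+8\theta/n\le10\theta/n.\tag{4}$$
Since $n\ge400$, we also have $\kappa b\le(16\log n+2)/n\le1/4$.

Return to the four walkers. Let $c_i$ be the probability that both pairs survive $i$ steps and that two of the walkers then read the same column. When all four columns differ, the pairs survive the next step independently. Hence
$$z_{i+1}\le(1-\kappa)^2(z_i-c_i)+(1-\kappa)c_i\le(1-\kappa)^2(z_i+2\kappa c_i).$$
For $i<b$ we use $c_i\le z_i$. For $i\ge b$, apply (4) from time $i-b$ to each of the four choices of one walker per policy. This gives $c_i\le40\theta z_{i-b}/n$. Moreover $z_i\ge(1-2\kappa b)z_{i-b}\ge z_{i-b}/2$, so $c_i\le80\theta z_i/n$. It follows that
$$\frac{z_\ell}{(1-\kappa)^{2\ell}}\le\exp\big(2\kappa b+160\kappa\ell\theta/n\big)\le e^{1/2}|A|^\theta .$$

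*Case $\theta=0$.* The pairs are independent, so the same bound holds.

By convexity, $\mathbb E|A|^\theta\le1+(|A|-1)\mathbb E\theta\le2$. Altogether, $\mathbb EZ^2/(\mathbb EZ)^2\le1+2e^{1/2}<5$. ∎

## B PROOF OF THEOREM 12

Let $k=\lfloor(n-2)/4\rfloor$, $\tau=\lfloor T/2^{15}\rfloor$ and $\alpha=48\epsilon\le1/2$. Use one router with $k$ hubs, as in Theorem 10. Add $2k$ states $(j,\pm1)$ for $j\le k$, a *good* state and a *bad* state. The reward is $1$ at the good state and $0$ elsewhere.

Each hub-action pair $i$ carries a sign vector $v_i\in\{\pm1\}^k$. It stays put with probability $1-1/\tau$, and otherwise moves to $(j,\pm1)$ with probability $(1\pm\alpha v_{ij})/(2k)$. At $(j,\pm1)$, the action chooses the good or the bad state. These two states stay put with probability $1-1/\tau$, and otherwise return to the root. Spare states lead to the root.

Under any deterministic policy and from any state, the chain reaches the selected hub within $4\tau$ steps with probability at least $1/4$. So it is there at time $4\tau$ with probability at least $2^{-10}$. Add uniform jumps, with a probability so small that the mixing times are at most $2^{15}\tau\le T$ and no average reward changes by more than $\epsilon$.

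For $w\in\{\pm1\}^k$, consider the policy that selects the pair $i$ and sends exactly the states $(j,w_j)$ to the good state. Let $\phi$ be the fraction of coordinates in which $w$ differs from $v_i$. Without jumps, the renewal-reward theorem gives this policy the average reward
$$c_i\big(\tfrac{1+\alpha}2-\alpha\phi\big),$$
where $c_i\ge1/3$ depends only on the depth of the hub.

Let $\hat v_i$ be a vector $w$ with the largest estimate. If all estimates are accurate to $\epsilon$, then $\hat v_i$ satisfies $c_i\alpha\phi\le4\epsilon$, so $\phi\le1/4$. The expected fraction of wrong signs is therefore at most $0.35$.

Now choose all signs uniformly, and compare the laws of the transcript before and after flipping $v_{ij}$. By the two-point testing bound, their TV distance is at least $0.3$ on average over $v,i,j$. By Pinsker's and Jensen's inequalities, their divergence is at least $0.18$ on average.

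A call to pair $i$ contributes at most $\frac\alpha{k\tau}\log\frac{1+\alpha}{1-\alpha}\le\frac{4\alpha^2}{k\tau}$ to this divergence, since jumps can only reduce it. Other calls contribute nothing. If $\bar N$ is the expected number of calls averaged over $v$, the chain rule gives
$$0.18\le\frac{\bar N}{k|A|}\cdot\frac{4\alpha^2}{k\tau}.$$
Thus $\bar N=\Omega(n^2|A|T/\epsilon^2)$. ∎
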